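# ROUNDING LAWS INSTEAD OF COUNTS: A SHORT PROOF THAT PREFIX-BALANCED DECODING IS OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parallel samples from a decoder can be correlated while each keeps its correct next-token law given everything generated so far. Anonymous (2026) proved that, among such couplings, prefix-balanced decoding (PBD) makes every prefix count smallest in convex order. They also proved that the optimal couplings are exactly those with floor/ceiling child counts. Their argument is a Bellman recursion on convex costs, followed by a separate analysis of equality. We derive both theorems from one observation: an integer law with mean $m$ is a mixture of two laws with means $\lfloor m\rfloor$ and $\lceil m\rceil$. Repeating this split down the tree writes any competitor's count law as a mixture whose component means are distributed as the PBD count. Optimality is then one application of Jensen's inequality, and the characterization is the case in which every component is a point mass.

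## 1 INTRODUCTION

A batch of $K$ independent completions often repeats itself. Correlating the samples can reduce this waste without biasing any of them (Vilnis et al., 2023; Li et al., 2026). If the batch is inspected during generation, each sample should also remain correctly distributed given what has been seen. Under that requirement, Anonymous (2026) showed that one sampler, PBD, is best for every convex cost of every prefix count.

Their proof fixes a cost, propagates it backwards through the tree, and checks that it stays convex. The optimal sampler, however, does not depend on the cost. This suggests a question: *can a competitor be compared with PBD before any cost is chosen?*

It can. PBD multiplies a count by an edge probability and rounds the result. We apply the same two steps to a *probability law*: push it through the competitor's transition, then replace it at random by a law whose mean is a neighbouring integer. On average, the resulting random law is the competitor's count law. Its mean evolves as the PBD count does.

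The optimality theorem and the characterization of all optimizers both follow directly from this identity. The proof needs no value functions, interpolated costs, convexity-preserving operators, or stop-loss expansions. Appendix A contains the whole argument and relies on no result of the original paper.

## 2 THE CAUSAL CONTRACT AND BALANCED COUNTS

**Decoder and history.** We use the setting of Anonymous (2026). Let $\mathcal T$ be a finite rooted tree with a probability distribution $q_v$ on the children of each nonleaf $v$. There are $K\ge1$ named lanes. Each starts at the root, moves to a child in every round, and stops at a leaf. Lane $r$ is at $V_t^r$ after round $t$. The public filtration $(\mathcal F_t)$ records all positions so far and may contain any side information.

**Definition 1 (Round-causal coupling).** *A coupling $\Pi$ of the lanes is* round-causal *if, for every lane $r$, round $t$, and edge $v\to c$,*

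$$\mathbb P(V_{t+1}^r=c\mid\mathcal F_t)=q_v(c)\quad\text{almost surely on }\{V_t^r=v\}.\tag{1}$$

Let $N_z$ be the number of lanes that visit $z$ under $\Pi$. Whenever an edge $v\to c$ is under discussion, we write $p=q_v(c)$. Summing Eq. (1) over lanes gives

$$\mathbb E[N_c\mid N_v]=pN_v.\tag{2}$$

This is the only consequence of causality that we use.

**Balanced counts.** Call a family $(Y_z)_{z\in\mathcal T}$ of random variables *balanced* if $Y_{\rm root}=K$ and, almost surely on every edge,

$$Y_c\in\{\lfloor pY_v\rfloor,\lceil pY_v\rceil\},\qquad \mathbb E[Y_c\mid Y_v]=pY_v.\tag{3}$$

Write $\mathrm{Adj}(x)$ for the unique law on $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x$. Equation (3) says that $Y_c$ has law $\mathrm{Adj}(pY_v)$ given $Y_v$.

**The sampler.** At a nonleaf $v$ holding $n\ge1$ lanes, PBD cuts $[0,1)$ into half-open intervals of lengths $q_v(c)$. It draws a fresh uniform shift $S$ and deals the points $(S+j/n)\bmod1$, $0\le j<n$, to the lanes in an independent random order. Each lane moves to the child whose interval contains its point. This is systematic resampling (Gerber et al., 2019). PBD is round-causal, and its counts $N_z^{\rm PBD}$ are balanced (Appendix A.1).

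## 3 A MIXTURE PROOF OF OPTIMAL PREFIX OCCUPANCY

A *law* will be a probability vector on $\{0,\dots,K\}$, so the expectation of a random law is taken coordinatewise. The convex order $X\preceq_{\rm cx}X'$ means that $\mathbb E\phi(X)\le\mathbb E\phi(X')$ for all convex $\phi$.

**Lemma 1 (Rounding a law).** *Every law with mean $m$ is a mixture of a law with mean $\lfloor m\rfloor$ and a law with mean $\lceil m\rceil$.*

The two components are found by shifting weight between the parts of the law below and above $m$. Applying this split after each of the competitor's transitions gives the central identity.

**Proposition 1 (Mixture representation).** *For every round-causal coupling and every node $z$, there is a random law $\nu_z$ such that*

$$\mathbb E\nu_z=\operatorname{Law}(N_z),\qquad \operatorname{mean}(\nu_z)\overset{d}{=}N_z^{\rm PBD}.\tag{4}$$

The next two statements are Theorems 1 and 2 of Anonymous (2026).

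**Theorem 1 (Optimality at every prefix).** *On any finite tree and for any $K\ge1$, every round-causal coupling satisfies $N_z^{\rm PBD}\preceq_{\rm cx}N_z$ at every node $z$.*

**Why one sampler serves all costs.** By Eq. (4), a competitor's count is distributed as a draw from $\nu_z$, and the PBD count is distributed as the mean of $\nu_z$. Replacing a draw by its mean cannot increase any expected convex cost.

**Theorem 2 (The class of optimizers).** *Give each nonroot node a weight $w_z>0$. The following properties of a round-causal coupling $\Pi$ are equivalent:*

*(i) $N_z\overset d=N_z^{\rm PBD}$ at every node;*

*(ii) no round-causal coupling has a smaller value of $\sum_{z\ne{\rm root}}w_z\operatorname{Var}(N_z)$;*

*(iii) on every edge, $N_c\in\{\lfloor pN_v\rfloor,\lceil pN_v\rceil\}$ almost surely.*

The original paper states (iii) conditionally on the public history. The two forms agree, since an event has probability one exactly when its conditional probability is almost surely one.

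**Proof idea and an exact variance gap.** The law of total variance turns Eq. (4) into

$$\operatorname{Var}(N_z)=\operatorname{Var}(N_z^{\rm PBD})+\mathbb E\operatorname{Var}(\nu_z).\tag{5}$$

So $\Pi$ is optimal exactly when every $\nu_z$ is a point mass. In that case, rounding laws is the same as rounding counts.

**A two-lane example.** Take two independent lanes and a path with edge probabilities $(3/4,3/4)$. The first count has law

$$\tfrac1{16}(1,6,9)=\tfrac12\cdot\tfrac18(1,6,1)+\tfrac12\,\delta_2,$$

where $\delta_n$ is the point mass at $n$. The components have means $1$ and $2$. Advancing each component along the second edge and splitting again gives

$$\mathrm{Bin}(2,\tfrac9{16})=\tfrac18\,\delta_0+\tfrac38\cdot\tfrac1{32}(3,26,3)+\tfrac14\cdot\tfrac18(1,6,1)+\tfrac14\,\delta_2 .$$

The component mean is $0$, $1$, or $2$ with probability $1/8$, $5/8$, or $1/4$. This is the PBD count law on that path.

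## 4 COUPLING AND STABILITY

The representation also controls samplers that are only nearly optimal.

**Corollary 1 (A small variance gap forces close laws).** *For every round-causal coupling and node $z$, there are $X\overset d=N_z$ and $Y\overset d=N_z^{\rm PBD}$ with $\mathbb E[X\mid Y]=Y$ and*

$$\mathbb P(X\ne Y)\le\operatorname{Var}(N_z)-\operatorname{Var}(N_z^{\rm PBD}).\tag{6}$$

The variance gap therefore bounds the total-variation distance between the two count laws. For two independent lanes and one edge of probability $1/2$, the gap and the distance both equal $1/2$.

## 5 RELATED WORK AND SCOPE

**Relation to the original proof.** The model, the sampler, and both theorems are due to Anonymous (2026), whose proof is the only earlier one we know. Both proofs need the routine facts in Appendix A.1. Table 1 compares the remaining steps.

Table 1: **One decomposition replaces the Bellman argument and the equality analysis.**

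| Step | Anonymous (2026), Appendices A.1–A.4 | This paper |
|---|---|---|
| One edge | Interpolate the cost, show that the rounding operator preserves convexity, and apply conditional Jensen | Split a law in two |
| Whole path | For each cost, build value functions, induct backwards over all histories, and check attainment | One linear recursion for all costs, then Jensen once |
| Equal variances give equal laws | Stop-loss expansion (their Eq. 13) and a second-moment lemma (their Lemma 3) | No separate step |
| Optimality forces balance | Conditional quadratic-excess identity (their Eq. 15) | Law of total variance |

The Bellman proof of Theorem 1 is not long. It can also be run forwards, because unbiased rounding to neighbouring grid points preserves convex order in one dimension, a known property of dual quantization (see Jourdain & Pagès, 2019). Either version transforms a convex cost and applies an inequality at every edge. Our induction carries only equalities, and convexity appears once, in the last line. The largest saving in length is in Theorem 2.

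**Relation to classical ideas.** Strassen (1965) showed that convex order is equivalent to the existence of a martingale coupling. Given Theorem 1, his result yields Proposition 1 and Corollary 1 abstractly. We construct the mixture directly and do not use his theorem. Bérard & Juillet (2019) likewise prove a convex ordering, for compound distributions, by an explicit coupling.

We claim no novelty for Lemma 1 itself. Cutting a law at its mean is the basic step of Dubins' embedding (Dubins, 1968; Obłój, 2004, §3.2). Splitting a law into two components with prescribed means underlies bi-pooling in information design (Arieli et al., 2023). Following a random measure through its mean is a known technique for Skorokhod embedding (Eldan, 2013; Beiglböck et al., 2017). Our contribution is to alternate this split with a competitor's transitions, so that the means reproduce PBD.

**Scope.** We prove the optimality and characterization theorems with their original hypotheses and conclusions. As in the original, they compare one prefix count at a time and give no multivariate order. We do not revisit that paper's depth, refinement, restart, or empirical results.

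## 6 CONCLUSION

In law, every round-causal prefix count is the PBD count plus conditionally centred noise. One elementary split, repeated down the tree, exhibits this noise. PBD is optimal because such noise cannot lower an expected convex cost, and the optimizers are the couplings for which it vanishes at every node.

## A COMPLETE PROOFS

Appendix A.1 checks the facts stated in Section 2. Lemma 1 then gives Proposition 1, and everything else follows from its construction. Edge probabilities $0$ and $1$ are allowed throughout.

### A.1 CONDITIONAL MEANS AND BALANCED FAMILIES

**Conditional means.** If $v$ has depth $t$, then $N_c=\sum_r\mathbf 1\{V_t^r=v\}\mathbf 1\{V_{t+1}^r=c\}$. Equation (1) gives $\mathbb E[N_c\mid\mathcal F_t]=pN_v$. Since $N_v$ is $\mathcal F_t$-measurable, Eq. (2) follows.

**PBD is round-causal and balanced.** Each lane's point is uniform given the history, so Eqs. (1) and (2) hold. The $n$ points at a node are the points in $[0,1)$ of a translate of $\frac1n\mathbb Z$. A half-open subinterval of length $p$ therefore contains $\lfloor np\rfloor$ or $\lceil np\rceil$ of them.

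**Balance determines each count law.** In a balanced family, $Y_c$ has law $\mathrm{Adj}(pY_v)$ given $Y_v$, so the law at a parent determines the law at each child. Starting from $Y_{\rm root}=K$, we obtain

$$(Y_z)\text{ balanced}\quad\Longrightarrow\quad Y_z\overset d=N_z^{\rm PBD}\ \text{ for every }z.\tag{7}$$

### A.2 THE MIXTURE AND THE OPTIMUM

*Proof of Lemma 1.* Let $\mu$ have mean $m$. If $m$ is an integer, use $\mu$ for both components. Otherwise $\mu$ has mass on both sides of $m$. It then lies on the segment joining its conditional laws $\mu_-$ below $m$ and $\mu_+$ above $m$. These laws live on the integers, so

$$\operatorname{mean}(\mu_-)\le\lfloor m\rfloor<m<\lceil m\rceil\le\operatorname{mean}(\mu_+).$$

The mean increases affinely along the segment. Hence the segment contains laws with means $\lfloor m\rfloor$ and $\lceil m\rceil$, and $\mu$ lies between them. □

*Proof of Proposition 1.* For an edge $v\to c$, let $Q_c$ be the stochastic matrix whose row $n$ is the law of $N_c$ given $N_v=n$. If $\mathbb P(N_v=n)=0$, use $\mathrm{Adj}(pn)$ for that row. Then $\operatorname{Law}(N_c)=\operatorname{Law}(N_v)Q_c$ by total probability, with no Markov assumption. By Eq. (2), row $n$ has mean $pn$, so applying $Q_c$ multiplies the mean of any law by $p$.

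Set $\nu_{\rm root}=\delta_K$. Given $\nu_v$, split $\nu_vQ_c$ by Lemma 1, and let $\nu_c$ be one of the two components, drawn with the mixture weights. Each $\nu_z$ takes finitely many values, and

$$\mathbb E[\nu_c\mid\nu_v]=\nu_vQ_c.\tag{8}$$

Averaging gives $\mathbb E\nu_c=(\mathbb E\nu_v)Q_c$. By induction from the root, $\mathbb E\nu_z=\operatorname{Law}(N_z)$.

Now put $Y_z=\operatorname{mean}(\nu_z)$. The law $\nu_vQ_c$ has mean $pY_v$. Thus $Y_c\in\{\lfloor pY_v\rfloor,\lceil pY_v\rceil\}$ by construction, and $\mathbb E[Y_c\mid Y_v]=pY_v$ by Eq. (8). So $(Y_z)$ is balanced, and Eq. (7) completes the proof. □

*Proof of Theorem 1.* For convex $\phi$, Eq. (4) and Jensen's inequality give

$$\mathbb E\phi(N_z^{\rm PBD})=\mathbb E\,\phi\Big(\sum_n n\,\nu_z(n)\Big)\le\mathbb E\sum_n\phi(n)\,\nu_z(n)=\mathbb E\phi(N_z).\qquad\square$$

### A.3 EQUALITY AND NEAR-EQUALITY

Keep the construction above, and draw $X_z$ from $\nu_z$. Then $X_z\overset d=N_z$. Given $\nu_z$, it has mean $Y_z$ and variance $\operatorname{Var}(\nu_z)$. The law of total variance gives Eq. (5).

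*Proof of Theorem 2.* (i) ⇒ (ii). By Eq. (5), PBD minimizes every variance. Under (i), $\Pi$ has the same variances.

(ii) ⇒ (iii). PBD is round-causal and all weights are positive, so Eq. (5) forces $\nu_z=\delta_{Y_z}$ almost surely at every node. Fix an edge and an $n$ with $\mathbb P(N_v=n)>0$. Since $\mathbb E\nu_v=\operatorname{Law}(N_v)$, the event $\{\nu_v=\delta_n\}$ has positive probability. On this event, Eq. (8) writes row $n$ of $Q_c$ as an average of point masses at $\lfloor pn\rfloor$ and $\lceil pn\rceil$. This is (iii).

(iii) ⇒ (i). By (iii) and Eq. (2), the family $(N_z)$ is balanced. Apply Eq. (7). □

*Proof of Corollary 1.* Take $X=X_z$ and $Y=Y_z$. Since $\mathbb E[X\mid\nu_z]=Y$, also $\mathbb E[X\mid Y]=Y$. Both variables are integers, so

$$\mathbb P(X\ne Y)\le\mathbb E(X-Y)^2=\mathbb E\operatorname{Var}(\nu_z).$$

Equation (5) identifies the right side with the variance gap. □
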